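\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand\mc[1]{\mathcal{#1}}
\newcommand\bs[1]{\boldsymbol{#1}}
\newcommand{\CPF}[1]{\mathcal{U}_{\mathrm{CPF}}^{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Short Proofs of Fidelity Degeneracy for Binary Channel Patterns with Symmetric Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Analytical bounds for idler-free multi-channel discrimination rest on a theorem of Harney and Pirandola. It states that when a CV-GHZ state probes two binary patterns of Gaussian phase-insensitive channels, the output fidelity depends on the patterns only through their target numbers and their Hamming distance. We prove this with a single reordering of the modes, for any two channels and any permutation-invariant probe. We then treat the dynamic protocol that sends the same swap-invariant two-mode state through every pair of channels. Counting the edges of a complete graph gives its output fidelity in closed form, and its degeneracy follows from that formula. Neither proof uses geometrical uniform symmetry or recurrence relations. For equiprobable patterns we recover the error bounds of Harney and Pirandola, correcting their formula for unequal target numbers and one normalisation.
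\end{abstract}

\maketitle

Reading an optical memory \cite{Reading}, locating a target \cite{CPF} and recognising an image \cite{Barcode,Thermal} can all be modelled as one task. Each of $m$ positions holds either a background or a target channel, and an observer must identify the resulting \textit{channel pattern}. The error probability is bounded on both sides by sums of fidelities between output states \cite{BK,Montanaro}. These sums run over all pairs of patterns, so they are only useful if their terms can be organised.

This is easy when identical, independent probes are sent through the channels, with or without idlers. The output fidelity is then a fixed number raised to the Hamming distance between the patterns \cite{Barcode,Thermal}. Idler-free protocols \cite{Pereira,MP} instead entangle the probes of different channels, and this factorisation is lost.

Harney and Pirandola \cite{HP} showed that much of the structure survives. Their main theorem (Theorem~1 of Ref.~\cite{HP}) states that, for a CV-GHZ probe, the fidelity is determined by the target numbers $u,v$ of the two patterns and their Hamming distance $d$. This degeneracy is also discussed in Ref.~\cite{MP}, and the case $u=v=1$ is used in Ref.~\cite{Pereira}. Their Theorem~2 is the analogue for a dynamic protocol that probes every pair of channels. In Ref.~\cite{HP}, each theorem is reached through a lemma on the geometrical uniform symmetry (GUS) of the output ensemble. The fidelity of the dynamic protocol is then found from two systems of four recurrence relations, and summed using a count from Ref.~\cite{Thermal}. We know of no later simplification, and it is natural to ask how much of this route is needed.

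In this work we show that the lemmas and the recurrences can be removed. We read a pair of binary patterns as a single word in four letters. Sorting this word proves the main theorem, for any two channels and any permutation-invariant probe. Counting its pairs of letters gives the fidelity of the dynamic protocol, for any swap-invariant two-mode probe. The second theorem then needs no separate proof. Counting the rearrangements of the word gives the error bounds for equal priors.

The tools are elementary, and we do not claim them as new. The four letter counts are classical in coding theory, where they define the joint weight enumerator \cite{MMS} and index a basis of the Terwilliger algebra of the Hamming cube \cite{Schrijver}. Invariance of the fidelity under mode permutations, and its factorisation into four two-mode sub-fidelities, are both used in Ref.~\cite{HP}. Our contribution is the shorter derivation and the corrections that it reveals.

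The paper is arranged in five sections. Section~\ref{sec:Prelims} fixes notation and states the general facts that we use, and Section~\ref{sec:Unassisted} defines the protocols. Section~\ref{sec:Methods} presents the two theorems, Section~\ref{sec:Results} turns them into error bounds, and Section~\ref{sec:Concl} concludes. The appendices contain the proofs and a comparison with Ref.~\cite{HP}.

\section{Preliminaries\label{sec:Prelims}}

\subsection{Quantum Channel Patterns}

Fix a background channel $\mc{E}_0$ and a target channel $\mc{E}_1$. They may be any two quantum channels on a separable Hilbert space, which we call a mode. This includes the Gaussian phase-insensitive (GPI) channels of Ref.~\cite{HP}. For $m\geq2$, a pattern $\bs{i}\in\{0,1\}^m$ labels the multi-channel
\begin{equation}
\mc{E}_{\bs{i}} := \mc{E}_{i_1}\otimes\cdots\otimes\mc{E}_{i_m}.
\end{equation}
Its \textit{target number} is $\sum_j i_j$. The Hamming distance $d_h(\bs{i},\bs{i}')$ is the number of positions at which two patterns differ.

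An \textit{image space} $\mc{U}$ is a non-empty set of patterns. We write $\mc{U}_m=\{0,1\}^m$ for the space of barcodes, and $\CPF{u}$ for the channel position finding (CPF) space of all patterns with target number $u$.

\subsection{Fidelity-Based Error Bounds}

The fidelity $F(\rho,\sigma):=\|\sqrt{\rho}\sqrt{\sigma}\|_1$ is symmetric in its arguments and satisfies $F(\rho,\rho)=1$. It is also unitarily invariant and multiplicative \cite{Jozsa},
\begin{align}
F(U\rho U^\dagger,U\sigma U^\dagger)&=F(\rho,\sigma),\label{eq:unitary}\\
F(\rho\otimes\rho',\sigma\otimes\sigma')&=F(\rho,\sigma)F(\rho',\sigma').\label{eq:mult}
\end{align}
Our two theorems use no other property of it.

A block protocol produces $M\geq1$ copies of an output state $\rho_{\bs{i}}$. Let the patterns of $\mc{U}$ be equiprobable, and let $p_{\mathrm{err}}$ be the error probability minimised over all measurements. Define the total error quantity as a sum over ordered pairs,
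\begin{equation}
D[\mc{U},M]:=\sum_{\bs{i}\neq\bs{i}'\in\mc{U}}F^M(\rho_{\bs{i}},\rho_{\bs{i}'}).
\end{equation}
The lower bound of Montanaro \cite{Montanaro} and the upper bound of Barnum and Knill \cite{BK}, applied to the states $\rho_{\bs{i}}^{\otimes M}$, read
\begin{equation}
\frac{D[\mc{U},2M]}{2|\mc{U}|^2}\leq p_{\mathrm{err}}\leq\frac{D[\mc{U},M]}{|\mc{U}|}.\label{eq:bounds}
\end{equation}
They extend from finite to infinite dimension by truncating the states, since $F$ and $p_{\mathrm{err}}$ are continuous in trace norm. As in Ref.~\cite{HP}, the problem is to evaluate $D$.

\section{Unassisted Protocols\label{sec:Unassisted}}

\subsection{Symmetric Probe States}

We call a multi-mode state $\Phi$ \textit{symmetric} if $P\Phi P^\dagger=\Phi$ for every unitary $P$ that permutes its modes. The simplest unassisted protocol sends a symmetric $m$-mode state through the whole pattern, so that $\rho_{\bs{i}}=\mc{E}_{\bs{i}}(\Phi)$.

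The CV-GHZ state $\Phi_\mu$ is a zero-mean Gaussian state. Its covariance matrix has every diagonal $2\times2$ block equal to $\mu I$ and every other block equal to $\mathrm{diag}(c_1,c_2)$. Permuting the modes preserves these moments, so $\Phi_\mu$ is symmetric. The two-mode squeezed vacuum (TMSV) is a special case.

\subsection{Dynamic Block Protocols}

Fix a symmetric two-mode state $\varphi$, and write $\varphi_{ab}:=(\mc{E}_a\otimes\mc{E}_b)(\varphi)$. Let $\mc{S}$ be the edge set of a simple graph on the positions $1,\ldots,m$. Sending one copy of $\varphi$ through the two channels of each edge gives
\begin{equation}
\rho_{\bs{i}}=\bigotimes_{\{j,l\}\in\mc{S},\ j<l}\varphi_{i_ji_l}.\label{eq:output}
\end{equation}
The $k$-local nearest neighbour ($k$-LNN) protocols of Ref.~\cite{HP} are those in which the graph is $k$-regular and $\varphi$ is a TMSV state. We keep the name for any symmetric $\varphi$. For $k=1$ the edges are disjoint and the protocol is called fixed, while for $k\geq2$ it is called dynamic. The value $k_{\max}=m-1$ gives the complete graph.

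Following Ref.~\cite{HP}, we express the results in terms of four sub-fidelities,
\begin{equation}
\begin{aligned}
F_{0:1}&:=F(\varphi_{00},\varphi_{01}), & F_{1:2}&:=F(\varphi_{01},\varphi_{11}),\\
F_{1:1}&:=F(\varphi_{01},\varphi_{10}), & F_{0:2}&:=F(\varphi_{00},\varphi_{11}).
\end{aligned}\label{eq:subfids}
\end{equation}
In the Gaussian case they can be evaluated with the formula of Ref.~\cite{GFid}. We adopt the convention $0^0=1$.

\section{Analytical Methods\label{sec:Methods}}

\subsection{Position Types}

\begin{defin} \emph{(Type):}
For a pair of patterns $\bs{i},\bs{i}'$, position $j$ has type $ab$ if $i_j=a$ and $i'_j=b$. The number of positions of type $ab$ is denoted by $n_{ab}$.
\end{defin}

Let $\bs{i},\bs{i}'$ have target numbers $u,v$ and Hamming distance $d$. Then $u=n_{10}+n_{11}$, $v=n_{01}+n_{11}$ and $d=n_{01}+n_{10}$, and the four counts add up to $m$. Therefore
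\begin{equation}
\begin{aligned}
n_{11}&=\tfrac12(u+v-d), & n_{00}&=m-\tfrac12(u+v+d),\\
n_{01}&=\tfrac12(d+v-u), & n_{10}&=\tfrac12(d+u-v).
\end{aligned}\label{eq:counts}
\end{equation}

\subsection{Fidelity Degeneracies}

\begin{theorem}\label{thm:sym}
Fix any two channels $\mc{E}_0,\mc{E}_1$ and a symmetric $m$-mode state $\Phi$. The fidelity $F[\mc{E}_{\bs{i}}(\Phi),\mc{E}_{\bs{i}'}(\Phi)]$ takes the same value for all $\bs{i}\in\CPF{u}$ and $\bs{i}'\in\CPF{v}$ with $d_h(\bs{i},\bs{i}')=d$.
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, sorts the modes by type. Taking GPI channels and $\Phi=\Phi_\mu$, we find that the fidelity is constant on $\mc{X}\times\mc{Y}$ whenever $\mc{X}\subseteq\CPF{u}$ and $\mc{Y}\subseteq\CPF{v}$ have all their cross-distances equal to $d$. This is Theorem~1 of Ref.~\cite{HP}.

For the dynamic protocol we compute the fidelity directly and read off its degeneracy.

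\begin{theorem}\label{thm:max}
Fix any two channels $\mc{E}_0,\mc{E}_1$ and a symmetric two-mode state $\varphi$. For patterns at Hamming distance $d$ with type counts $n_{ab}$, the outputs of the $k_{\max}$-LNN protocol satisfy
\begin{equation}
F(\rho_{\bs{i}},\rho_{\bs{i}'})=
F_{0:1}^{\,dn_{00}}F_{1:2}^{\,dn_{11}}F_{1:1}^{\,n_{01}n_{10}}
F_{0:2}^{\binom{d}{2}-n_{01}n_{10}}.\label{eq:main}
\end{equation}
In particular, for fixed $m$, this fidelity depends on the patterns only through $u$, $v$ and $d$.
\end{theorem}

The proof is also in Appendix~\ref{app:proofs}. With GPI channels and TMSV probes, the last sentence is Theorem~2 of Ref.~\cite{HP}.

As an illustration, take $\bs{i}=00110$ and $\bs{i}'=01011$. The types are $00,01,10,11,01$, and the fidelity is $F_{0:1}^3F_{1:2}^3F_{1:1}^2F_{0:2}$. These factors come from nine of the ten edges. The tenth joins the two positions at which the patterns agree.

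\section{Results\label{sec:Results}}

We now evaluate $D$ for $k$-LNN protocols, with arbitrary channels and any symmetric $\varphi$. Each expression gives upper and lower error bounds for equal priors through Eq.~(\ref{eq:bounds}). The sums are derived in Appendix~\ref{app:sums}.

\subsection{Channel Position Finding}

For a single target and any $k$-LNN protocol,
\begin{equation}
\begin{split}
D[\CPF{1},M]={}&km\big(F_{0:1}^{2k-2}F_{1:1}\big)^M\\
&+m(m-1-k)F_{0:1}^{2kM}.
\end{split}\label{eq:CPF}
\end{equation}
At $k=k_{\max}$ the second term vanishes. Writing $f:=F_{0:1}^{2(m-2)}F_{1:1}$, we obtain
\begin{equation}
\frac{m-1}{2m}f^{2M}\leq p_{\mathrm{err}}\leq(m-1)f^M.
\end{equation}
Both results agree with Ref.~\cite{HP}.

\subsection{Generalised CPF}

Substituting Eq.~(\ref{eq:counts}) into Eq.~(\ref{eq:main}) gives the $k_{\max}$-LNN fidelity in terms of $u,v,d$,
\begin{equation}
\begin{split}
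F^{k_{\max}}_{[u:v|d]}={}&F_{0:1}^{\frac{d(2m-u-v-d)}{2}}\,F_{1:2}^{\frac{d(u+v-d)}{2}}\\
&\times F_{1:1}^{\frac{d^2-(v-u)^2}{4}}\,F_{0:2}^{\frac{d(d-2)+(v-u)^2}{4}}.
\end{split}\label{eq:uvd}
\end{equation}
For $u=v$ this is the formula of Ref.~\cite{HP}. For $u\neq v$ it corrects the exponents of $F_{0:1}$ and $F_{1:2}$ given there (see Appendix~\ref{app:compare}).

Now let $\bs{u}\subseteq\{0,\ldots,m\}$ be a non-empty set of allowed target numbers, and put $\CPF{\bs{u}}:=\bigcup_{u\in\bs{u}}\CPF{u}$. This space has $\sum_{u\in\bs{u}}\binom{m}{u}$ elements. For the $k_{\max}$-LNN protocol,
\begin{equation}
D[\CPF{\bs{u}},M]=\sum_{u,v\in\bs{u}}\sum_{d>0}
\frac{m!\,\big(F^{k_{\max}}_{[u:v|d]}\big)^M}{n_{00}!\,n_{11}!\,n_{01}!\,n_{10}!}.\label{eq:gen}
\end{equation}
Here $d$ runs over the values for which the counts in Eq.~(\ref{eq:counts}) are non-negative integers. This one expression covers a known target number, an uncertain target number, and barcodes.

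\subsection{Barcodes with Local Probing}

For even $m$, the fixed protocol $k=1$ gives
\begin{equation}
\begin{gathered}
D[\mc{U}_m,M]=2^m\big(g^{m/2}-1\big),\\
g:=1+F_{0:1}^M+F_{1:2}^M+\tfrac12\big(F_{1:1}^M+F_{0:2}^M\big).
\end{gathered}\label{eq:fixed}
\end{equation}

The method also handles the $2$-LNN protocol whose graph is a single ring of length $m\geq3$, for which Ref.~\cite{HP} gives no closed barcode formula. Index rows and columns by the types $00,11,01,10$, and set
\begin{equation}
W_M:=\begin{pmatrix}
1&1&F_{0:1}^M&F_{0:1}^M\\[2pt]
1&1&F_{1:2}^M&F_{1:2}^M\\[2pt]
F_{0:1}^M&F_{1:2}^M&F_{0:2}^M&F_{1:1}^M\\[2pt]
F_{0:1}^M&F_{1:2}^M&F_{1:1}^M&F_{0:2}^M
\end{pmatrix}.\label{eq:W}
\end{equation}
The ring then has
\begin{equation}
D[\mc{U}_m,M]=\mathrm{Tr}\big[(W_M)^m\big]-2^m.\label{eq:ring}
\end{equation}

\section{Conclusion and Outlook\label{sec:Concl}}

The two degeneracy theorems of Ref.~\cite{HP}, and the error bounds built on them, follow from dividing the positions of a pair of binary patterns into four types. The arguments need symmetric probes, but they place no restriction on the two channels. We have not revisited the Gaussian expressions for the sub-fidelities or the numerical comparisons with classical protocols. Those comparisons that involve unequal target numbers should be checked against Eq.~(\ref{eq:uvd}).

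The proof of Theorem~\ref{thm:sym} uses only Eq.~(\ref{eq:unitary}), so it applies unchanged to the trace distance and the quantum Chernoff bound. It would be interesting to see whether these measures give tighter explicit bounds for idler-free protocols.

\appendix

\section{Fidelity Degeneracies\label{app:proofs}}

\subsection{Symmetric Probe States}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $P$ permute the modes so that their types appear in the order $00,11,01,10$. Permuting the outputs of a product channel is the same as permuting both its factors and its inputs. Since $P\Phi P^\dagger=\Phi$, the states $P\mc{E}_{\bs{i}}(\Phi)P^\dagger$ and $P\mc{E}_{\bs{i}'}(\Phi)P^\dagger$ are respectively
\begin{gather*}
\big(\mc{E}_0^{\otimes n_{00}}\otimes\mc{E}_1^{\otimes n_{11}}\otimes\mc{E}_0^{\otimes n_{01}}\otimes\mc{E}_1^{\otimes n_{10}}\big)(\Phi),\\
\big(\mc{E}_0^{\otimes n_{00}}\otimes\mc{E}_1^{\otimes n_{11}}\otimes\mc{E}_1^{\otimes n_{01}}\otimes\mc{E}_0^{\otimes n_{10}}\big)(\Phi).
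\end{gather*}
By Eq.~(\ref{eq:counts}), these two states depend on the patterns only through $u,v,d$. By Eq.~(\ref{eq:unitary}), their fidelity is $F[\mc{E}_{\bs{i}}(\Phi),\mc{E}_{\bs{i}'}(\Phi)]$.
\end{proof}

\subsection{$k_{\max}$-LNN Output States}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Eqs.~(\ref{eq:mult}) and (\ref{eq:output}), the fidelity is a product over edges. An edge with end types $aa'$ and $bb'$ contributes $F(\varphi_{ab},\varphi_{a'b'})$. This factor is unchanged when the two arguments are exchanged. It is also unchanged when the two modes are swapped, which sends $\varphi_{ab}$ to $\varphi_{ba}$. Equation~(\ref{eq:subfids}) therefore gives the middle column of the following table. The last column counts the edges of each kind in the complete graph, using $n_{01}+n_{10}=d$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline\hline
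End types & Factor & Edges\\
\hline
both in $\{00,11\}$ & $1$ & $\binom{m-d}{2}$\\
$00$ with $01$ or $10$ & $F_{0:1}$ & $dn_{00}$\\
$11$ with $01$ or $10$ & $F_{1:2}$ & $dn_{11}$\\
$01$ with $10$ & $F_{1:1}$ & $n_{01}n_{10}$\\
both $01$ or both $10$ & $F_{0:2}$ & $\binom{d}{2}-n_{01}n_{10}$\\
\hline\hline
\end{tabular}
\end{center}
Multiplying the factors gives Eq.~(\ref{eq:main}), and Eq.~(\ref{eq:counts}) gives the degeneracy.
\end{proof}

\section{Total Error Quantities\label{app:sums}}

The factors in the table above are valid for any graph, and their $M$th powers are the entries of $W_M$.

\subsection{$k$-LNN CPF Bounds}

This case is essentially the argument of Appendix~B of Ref.~\cite{HP}. Two distinct single-target patterns have one position of type $10$ and one of type $01$. All other positions have type $00$. If the two special positions are adjacent, their common edge contributes $F_{1:1}$ and their other $2k-2$ edges each contribute $F_{0:1}$. If they are not adjacent, their $2k$ edges each contribute $F_{0:1}$. Exactly $km$ of the $m(m-1)$ ordered pairs of positions are adjacent, which proves Eq.~(\ref{eq:CPF}).

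\subsection{Generalised CPF Bounds}

Ordered pairs of patterns correspond bijectively to words of length $m$ in the four types. The number of words with counts $n_{ab}$ is $m!/(n_{00}!\,n_{11}!\,n_{01}!\,n_{10}!)$, and by Theorem~\ref{thm:max} they all have the same fidelity. The two patterns are distinct members of $\CPF{\bs{u}}$ exactly when $u,v\in\bs{u}$ and $d>0$. This proves Eq.~(\ref{eq:gen}).

With $t=m-n_{00}$, the multinomial coefficient equals $\binom{m}{t}\binom{t}{v}\binom{v}{u+v-t}$, which is the form used in Ref.~\cite{HP}.

\subsection{Barcode Bounds}

Each of the $2^m$ pairs with $\bs{i}=\bs{i}'$ has fidelity $1$. Including them gives a sum over all words $x_1\cdots x_m$ of types,
\begin{equation}
D[\mc{U}_m,M]+2^m=\sum_{x_1,\ldots,x_m}\ \prod_{\{j,l\}\in\mc{S}}(W_M)_{x_jx_l}.
\end{equation}
For $k=1$ the right-hand side factorises over the $m/2$ disjoint edges. Each factor is the sum of the entries of $W_M$, which is $4g$. This proves Eq.~(\ref{eq:fixed}). For a ring, the right-hand side is the expansion of $\mathrm{Tr}[(W_M)^m]$, as in the standard transfer-matrix method \cite{KW}. This proves Eq.~(\ref{eq:ring}).

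\section{Comparison with the Original Derivation\label{app:compare}}

Nothing in this appendix is needed for the proofs above. Our comments refer to the arXiv version of Ref.~\cite{HP}.

\subsection{The Role of GUS}

Reference~\cite{HP} first establishes GUS: outputs with the same target number are related by mode permutations. It then observes that a permutation applied to both outputs preserves the fidelity and the Hamming distance. The theorem also requires that any two \textit{pairs} with equal $u,v,d$ are related by one common permutation. That step is left implicit there. Sorting by type supplies it, and makes the GUS lemmas unnecessary.

GUS alone does not imply degeneracy. Consider single-target patterns probed on a ring with $m\geq4$. The outputs are related by cyclic shifts, and every distinct pair has $(u,v,d)=(1,1,2)$. Yet adjacent targets give the fidelity $F_{0:1}^2F_{1:1}$, while the other pairs give $F_{0:1}^4$.

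These two values can differ. Let $\mc{E}_0$ be the identity, let $\mc{E}_1$ replace its input by the vacuum, and use the TMSV state $\sum_n\sqrt{p(1-p)^n}\,|n,n\rangle$ with $0<p<1$. Then $\varphi_{01}=\theta\otimes|0\rangle\langle0|$, where $\theta$ is thermal and $\langle0|\theta|0\rangle=p$. It follows that $F_{0:1}^2=p\langle0|\theta|0\rangle=p^2$ and $F_{1:1}=F^2(\theta,|0\rangle\langle0|)=p$. The two fidelities are $p^3$ and $p^4$.

\subsection{Corrected Expressions}

Put $\delta=v-u\geq0$. Appendix~C of Ref.~\cite{HP} gives the exponents of $F_{0:1}$ and $F_{1:2}$ as
\begin{equation}
\frac{2d(m-v)-d^2+\delta}{2},\quad \frac{d(2v-d+\delta)-2\delta^2}{2}.
\end{equation}
The values in Eq.~(\ref{eq:uvd}) are
\begin{equation}
\frac{2d(m-v)-d^2+d\delta}{2},\quad \frac{d(2v-d-\delta)}{2}.\label{eq:right}
\end{equation}
A direct test is $m=2$, $\bs{i}=00$, $\bs{i}'=11$, for which the fidelity is $F_{0:2}$ by definition. Equation~(\ref{eq:uvd}) returns this value. The appendix of Ref.~\cite{HP} returns $F_{0:1}^{-1}F_{0:2}$, and its main-text formula returns $F_{0:1}^{3}F_{1:2}^{-4}F_{0:2}$. The exponents in Eq.~(\ref{eq:right}) do satisfy the recurrences and initial values stated there, so the discrepancy arises only in solving them.

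Finally, the fixed-protocol barcode quantity is printed in Ref.~\cite{HP} as $g^{m/2}-1$. The factor $2^m$ in Eq.~(\ref{eq:fixed}) is required, since for $\mc{E}_0=\mc{E}_1$ the sum $D$ must count all $4^m-2^m$ ordered pairs of distinct patterns.

\end{document}
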